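# On Self-Correcting Averages in Online Ratings: A Short Proof of Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes and Scarsini (2018) showed that customers who see only the average of past reviews can learn the quality of a product by inverting the selection bias. We give a short, self-contained proof in their model, where tastes and noise are bounded and some customers always buy. The proof rests on one supermartingale, which controls the error of the average and the random number of reviews together. If tastes have a strictly decreasing mean residual lifetime, the corrected estimate converges almost surely to the true quality. If the slope of the mean residual lifetime is also bounded away from zero on the relevant range, as the original proof requires, the welfare loss of $N$ customers is $O(\log N)$. This improves the original bound $O(\sqrt N)$. Some condition of this kind is needed: under strict monotonicity alone, the loss can be at least a constant times $N/\log N$. The same supermartingale gives the results for Bayesian and for naïve customers.

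**Keywords:** online reviews • social learning • selection bias • approachability • supermartingales

## 1. Introduction

### 1.1. Motivation

An online rating summarizes the experience of people who chose to buy. Their choice depended on the rating they saw, so the average affects the sample from which it is later computed. It is not obvious that such a statistic can reveal quality.

The main theorem of Besbes and Scarsini (2018, Theorem 3) says that it can. Customers who apply a fixed correction to the average learn the quality, and their cumulative loss is at most of order $\sqrt N$. The original proof passes to the subsequence of buyers and invokes two stochastic approximation theorems from Benveniste et al. (1990), one for convergence and one for the rate. It then returns to the full sequence of customers through a coupling and Hoeffding's inequality. The present paper replaces all of these steps with a single elementary inequality.

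### 1.2. Why a Short Proof Exists

A high rating attracts less enthusiastic buyers, and a low rating retains only the enthusiasts. Measure each review from the equilibrium rating, and let $S_n$ be the rescaled sum of these deviations. Then the expected next step of $S_n$ never points away from zero. If $K_n$ is the number of reviews and $0<t\le1$, the quantity

$$e^{-t^2K_n}\cosh(tS_n)$$

therefore contracts in expectation at each arrival. Yet it is at least $1/2$ whenever $|S_n|\ge tK_n$. Markov's inequality turns these two facts into an exponential tail bound for the rating, and this gives both convergence and a rate.

### 1.3. Main Contributions

Our main contribution is a proof of the theorem on bias correction (Theorem 3) that uses only convexity, Markov's inequality, and the first Borel–Cantelli lemma. It requires no stochastic approximation theory, time change, or coupling, and no separate argument that purchases occur infinitely often.

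We prove the convergence statement under exactly the original assumptions. The loss bound needs a clarification. The original paper assumes that the mean residual lifetime of tastes is "decreasing," and its proof uses a derivative bounded away from zero. We state this property as Assumption 3. It is automatic if "decreasing" means having a negative derivative, and it holds for the log-concave densities that the original paper offers as examples. Under it we obtain a loss of $O(\log N)$, which implies the original bound. If "decreasing" means only strictly monotone, the original loss bound is false (Proposition 1).

The same inequality proves the theorems on Bayesian and naïve customers (Theorems 1 and 2) under their original assumptions. We do not treat mixed populations, the subject of Theorem 4 in the original paper.

### 1.4. Literature Review

The model, the inference rules, and the statements we reprove are due to Besbes and Scarsini (2018). We also retain three ideas from their proofs: the monotonicity of the selection bias, the debiased average in the Bayesian case, and the inductive lower bound on naïve estimates. We know of no other proof of their Theorem 3.

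Other work on learning from reviews considers different forms of feedback. Ifrach et al. (2019) study Bayesian customers with binary quality and binary reviews. Acemoglu et al. (2022) compare the speed of Bayesian learning under full histories and summary statistics. Boursier et al. (2020) obtain finite-time bounds for Bayesian customers through the Azuma–Hoeffding inequality and allow quality to change.

The ingredients of our inequality are classical. The condition that the expected step not point away from the target is that of Blackwell (1956), and Cesa-Bianchi and Lugosi (2003) combine it with general potentials. The hyperbolic cosine potential appears in Spencer (1977), and the convexity bound is that of Hoeffding (1963) and Azuma (1967). Discounting an exponential by the number of observations is a standard way to handle a random sample size (see, e.g., Garivier and Cappé 2011). What we add is their combination and its application to ratings.

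### 1.5. Organization of the Paper

Section 2 sets up the model. Section 3 treats customers who read every review, and Section 4 treats customers who see only the average. Section 5 concludes. The appendix contains the proofs. The proof of the main theorem depends only on the preliminaries at the start of the appendix.

## 2. The Model

### 2.1. Utility Model

A product has an unknown quality $Q\in[\underline q,\bar q]$ with a common prior. Customers $n=1,2,\dots$ arrive in order. Customer $n$ chooses between an outside option worth $\tau$ and the product, which is worth

$$Y_n=Q+\Theta_n+\varepsilon_n .$$

She knows her taste $\Theta_n$ before she chooses. The tastes are i.i.d. copies of a mean-zero variable $\Theta$ whose support has convex hull $[\underline\theta,\bar\theta]$, and they are independent of $Q$ and of the noise sequence. Given $Q$, the noise terms $\varepsilon_n\in[\underline\varepsilon,\bar\varepsilon]$ are i.i.d. with mean zero. Their law may depend on $Q$. All three intervals are bounded.

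### 2.2. Information Structure and Purchasing Decisions

Customer $n$ forms an estimate $y_n$ of $Q$ from earlier reviews. Her purchase indicator is

$$Z_n=\mathbb 1\{y_n+\Theta_n\ge\tau\}.$$

A buyer posts $X_n=Y_n$. For a customer who does not buy, we write $X_n=*$. Let $K_n=\sum_{i\le n}Z_i$ and, when $K_n\ge1$, let $\bar X_n=K_n^{-1}\sum_{i\le n}Z_iY_i$.

An estimate $y$ induces the purchase probability and selection bias

$$p(y)=\mathbb P(\Theta\ge\tau-y),\qquad m(y)=\mathbb E[\Theta\mid\Theta\ge\tau-y],$$

with $m(y)=\bar\theta$ when $p(y)=0$. We set $\psi(y)=y+m(y)$. This is the expected review when the quality and the estimate both equal $y$. The welfare loss of the first $N$ customers is

$$\mathcal L_Q(N)=\sum_{n=1}^N\mathbb E\big[(Q+\Theta_n-\tau)^+-(Q+\Theta_n-\tau)Z_n\,\big|\,Q\big].$$

### 2.3. Assumptions

The first two assumptions are those of Besbes and Scarsini (2018).

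**Assumption 1.** *The taste $\Theta$ has a continuously differentiable density $f$ on $[\underline\theta,\bar\theta]$, and*

$$\delta:=\mathbb P\big(\Theta>\max\{\tau-\underline q,\ \bar q-\underline q-\underline\varepsilon,\ (\tau-\underline q-\underline\varepsilon)/2\}\big)>0 .$$

Under Assumption 1, the density has a finite maximum $\bar f$, the function $m$ is continuous and nonincreasing with values in $[0,\bar\theta]$, and $p(y)\ge\delta$ for $y\ge\underline q$.

**Assumption 2.** *The function $\mathrm{MRL}(x)=\mathbb E[\Theta\mid\Theta>x]-x$ is strictly decreasing on $[\underline\theta,\bar\theta]$.*

We have $\psi(y)=\tau+\mathrm{MRL}(\tau-y)$, with $\mathrm{MRL}(x)=-x$ for $x\le\underline\theta$, and $\tau-\underline q<\bar\theta$. Hence Assumptions 1 and 2 make $\psi$ continuous and strictly increasing on $[\underline q,\bar q]$. The next assumption is used only for the loss bound.

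**Assumption 3.** *There is $\rho>0$ such that $\psi(y')-\psi(y)\ge\rho(y'-y)$ whenever $\underline q\le y\le y'\le\bar q$.*

**Remark 1.** Besbes and Scarsini (2018, proof of Lemma 1) infer Assumption 3 from Assumptions 1 and 2. However, a smooth, strictly increasing function can have a vanishing derivative.

Given Assumption 1, the inference is valid whenever $\mathrm{MRL}'<0$ on $[\underline\theta,\bar\theta)$. Indeed, if $\lambda$ is the hazard rate of $\Theta$, then $\mathrm{MRL}'=\lambda\,\mathrm{MRL}-1$ is continuous there, and so it is bounded away from zero on compact subintervals. This covers log-concave densities. Their hazard rates are nondecreasing (Marshall and Olkin 2007), so that

$$\lambda(x)\,\mathrm{MRL}(x)\le\int_0^{\bar\theta-x}\lambda(x)e^{-\lambda(x)s}\,ds<1 .$$

## 3. Inference with All Past Reviews

A Bayesian customer who reads every review uses the estimate $M_n=\mathbb E[Q\mid X_1,\dots,X_{n-1}]$.

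**Theorem 1.** *Under Assumption 1, if $y_n=M_n$ for all $n$, then $M_n\to Q$ almost surely.*

An observer of the history can reconstruct each buyer's estimate and subtract the corresponding bias from her review. The average of the adjusted reviews converges to $Q$, so the history determines the quality.

## 4. Inference with the Average of Past Reviews

Customers now see only the current average. Until the first review appears, they use the estimate $\mathbb E[Q]$.

### 4.1. Taking the Average at Face Value

A naïve customer uses $\tilde q_{n+1}=\bar X_n$ once $K_n\ge1$.

**Theorem 2 (Naïve Customers).** *Suppose that Assumption 1 holds and $y_n=\tilde q_n$ for all $n$.*

(a) *Almost surely, $\tilde q_n\to\tilde x(Q)\ge Q$, where $\tilde x(q)$ is the unique solution of $x=q+m(x)$.*

(b) *The limit $\tilde x(q)$ is nondecreasing in $q$, and the bias $\tilde x(q)-q$ is nonincreasing in $q$.*

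(c) *Almost surely,*
$$\lim_{N\to\infty}\frac{\mathcal L_Q(N)}N=\int_{\tau-\tilde x(Q)}^{\tau-Q}(\tau-Q-z)f(z)\,dz .$$

The integrand in (c) is printed with the opposite sign in the original paper. The sign here makes the loss nonnegative.

### 4.2. Inverting the Selection Bias

Let $\mathcal P$ be the projection of $\mathbb R$ onto $[\psi(\underline q),\psi(\bar q)]$, and put $h=\psi^{-1}\circ\mathcal P$. Under Assumptions 1 and 2, the map $h:\mathbb R\to[\underline q,\bar q]$ is continuous and nondecreasing, and $h(\psi(q))=q$. A bias-correcting customer uses $\hat q_{n+1}=h(\bar X_n)$ once $K_n\ge1$.

**Theorem 3 (Bias-Correcting Customers).** *Suppose that Assumptions 1 and 2 hold and $y_n=\hat q_n$ for all $n$.*

(a) *Almost surely, $\hat q_n\to Q$.*

(b) *If Assumption 3 also holds, there is a deterministic constant $C$ such that, almost surely, for all $N\ge1$,*
$$\mathcal L_Q(N)\le C(1+\log N)\le 2C\sqrt N .$$

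The logarithm arises because the loss is quadratic in the estimation error. An error of size $d$ changes the decision with probability $O(d)$, and a changed decision costs at most $d$. The mean squared error of customer $n$ is $O(1/n)$.

### 4.3. The Role of the Slope Condition

Where $\psi$ is flat, its inverse magnifies small movements of the average. Learning still takes place, but it can be very slow.

**Proposition 1.** *There is an instance satisfying Assumptions 1 and 2, with $\mathbb P(Q=0)=1/3$, in which bias-correcting customers incur the loss*
$$\mathcal L_0(N)\ge c\,N/\log N\qquad\text{for all }N\ge2,$$
*for some $c>0$.*

Thus Assumptions 1 and 2 alone imply no bound of order $N^\alpha$ with $\alpha<1$, even if the constant may depend on $Q$.

## 5. Extensions and Conclusions

**What drives learning.** The proof uses two features of the market: purchases have probability bounded away from zero, and selection never pushes the average away from its equilibrium in expectation. The strength of this push plays no role. The slope of $\psi$ matters only when the accuracy of the rating is converted into accuracy of the estimate.

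**Mixed populations.** When naïve and bias-correcting customers coexist, the two groups generally buy at different rates. Their shares among reviewers then vary with the rating, and the sign condition of our lemma would have to be examined anew. We leave this question aside.

## Appendix. Proofs

**Preliminaries.** We condition throughout on $Q=q$, for almost every $q$, and write $\mathbb P_q$ and $\mathbb E_q$. Let $\mathcal G_n$ be generated by $(\Theta_i,\varepsilon_i)_{i\le n}$. Each estimate $y_n$ is $\mathcal G_{n-1}$-measurable, while $\Theta_n$, $\varepsilon_n$, and $\mathcal G_{n-1}$ are independent. Hence

$$\mathbb E_q[Z_n\mid\mathcal G_{n-1}]=p(y_n),\qquad \mathbb E_q[Z_nY_n\mid\mathcal G_{n-1}]=p(y_n)\big(q+m(y_n)\big).\tag{A.1}$$

Put $D=\bar\theta-\underline\theta+\bar\varepsilon-\underline\varepsilon$. Then $|Y_n-q-m(y)|\le D$ for every $y$.

Extend $f$ by zero outside $[\underline\theta,\bar\theta]$. A customer with estimate $y$ errs only if her taste lies between $\tau-y$ and $\tau-q$. Integrating over her taste gives

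$$\mathcal L_q(N)=\sum_{n=1}^N\mathbb E_q[\ell_q(y_n)],\qquad \ell_q(y)=\int_q^y(u-q)f(\tau-u)\,du\le\frac{\bar f}2(y-q)^2 .\tag{A.2}$$

The function $\ell_q$ is nonnegative, bounded, and continuous.

**Lemma 1.** *Let $Z_n\in\{0,1\}$ and $\xi_n\in[-1,1]$ be adapted to a filtration $(\mathcal G_n)$. Put $K_n=\sum_{i\le n}Z_i$ and $S_n=\sum_{i\le n}Z_i\xi_i$. Let $e_n=|S_n|/K_n$, with $e_n=1$ if $K_n=0$. Suppose that, for some $\delta>0$ and all $n\ge1$,*

$$\mathbb E[Z_n\mid\mathcal G_{n-1}]\ge\delta\qquad\text{and}\qquad S_{n-1}\,\mathbb E[Z_n\xi_n\mid\mathcal G_{n-1}]\le0 .$$

*Then $\mathbb P(e_n\ge t)\le2e^{-\delta nt^2/4}$ for $0<t\le1$. Consequently, $e_n\to0$ almost surely and $\mathbb E[e_n^2]\le8/(\delta n)$.*

**Proof of Lemma 1.** Let $W_n=e^{-t^2K_n}\cosh(tS_n)$, so that $W_0=1$. A convex function lies below its chord, so for $|u|\le1$,

$$\cosh(t(s+u))\le\cosh(ts)\cosh t+u\sinh(ts)\sinh t .$$

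Also $e^{-t^2}\cosh t\le e^{-t^2/2}\le1-t^2/4$. Therefore, whether $Z_n$ is $0$ or $1$,

$$W_n\le\Big(1-\frac{t^2}4Z_n\Big)W_{n-1}+Z_n\xi_n\,\sinh(tS_{n-1})\,e^{-t^2(K_{n-1}+1)}\sinh t .$$

Since $\sinh(tS_{n-1})$ has the sign of $S_{n-1}$, the last term has nonpositive conditional expectation given $\mathcal G_{n-1}$. Thus $\mathbb E[W_n]\le(1-\delta t^2/4)^n\le e^{-\delta nt^2/4}$.

If $e_n\ge t$, then $|S_n|\ge tK_n$, and so $W_n\ge1/2$. Markov's inequality gives the tail bound. The Borel–Cantelli lemma then gives $e_n\to0$, and

$$\mathbb E[e_n^2]\le\int_0^\infty4t\,e^{-\delta nt^2/4}\,dt=\frac8{\delta n}.\qquad\square$$

By the convention for $K_n=0$, the conclusion $e_n\to0$ includes the fact that eventually $K_n\ge1$.

**Proof of Theorem 1.** Take $\xi_n=(Y_n-q-m(M_n))/D$. By (A.1), $\mathbb E_q[Z_n\xi_n\mid\mathcal G_{n-1}]=0$. Moreover $p(M_n)\ge\delta$, because $M_n\ge\underline q$. Lemma 1 gives

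$$\frac1{K_n}\sum_{i\le n}Z_i\big(Y_i-m(M_i)\big)\to q\qquad\mathbb P_q\text{-almost surely}.$$

The left side is a function of $X_1,\dots,X_n$ that does not involve $q$. Integrating over $q$, we find that $Q$ is almost surely equal to a measurable function of $(X_1,X_2,\dots)$. Lévy's upward theorem states that the conditional expectations of an integrable variable along a filtration converge almost surely to its conditional expectation given the limiting $\sigma$-field. Hence $M_n\to\mathbb E[Q\mid X_1,X_2,\dots]=Q$. $\square$

**Proof of Theorem 2.** The map $x\mapsto x-m(x)$ is a continuous, strictly increasing bijection of $\mathbb R$. Its inverse $\tilde x$ is increasing, and $\tilde x(q)-q=m(\tilde x(q))$ is nonnegative and nonincreasing. This proves (b), together with the uniqueness and the inequality in (a).

*Step 1. Purchase probabilities.* Put $b=\tau+\underline q+\underline\varepsilon$ and $a=\min\{\underline q,\ b-\bar q,\ b/2\}$, so that $p(a)=\delta$. We claim that every estimate is at least $a$.

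A buyer with estimate $y$ posts at least $b-y$. The initial estimate lies in $[\underline q,\bar q]$, so it and the first review are both at least $a$. If $k\ge1$ reviews have mean $y\ge a$, then after the next review their sum is at least $(k-1)y+b\ge(k+1)a$. The claim follows by induction, and so $p(\tilde q_n)\ge\delta$.

*Step 2. Convergence.* Write $x^*=\tilde x(q)=q+m(x^*)$ and take $\xi_n=(Y_n-x^*)/D$. By (A.1),

$$D\,\mathbb E_q[Z_n\xi_n\mid\mathcal G_{n-1}]=p(\tilde q_n)\big(m(\tilde q_n)-m(x^*)\big).$$

If $S_{n-1}\ne0$, then $\tilde q_n-x^*=DS_{n-1}/K_{n-1}$ has the sign of $S_{n-1}$. Since $m$ is nonincreasing, Lemma 1 applies and gives (a). By bounded convergence, $\mathbb E_q[\ell_q(\tilde q_n)]\to\ell_q(x^*)$. Averaging over $n$ in (A.2) and substituting $z=\tau-u$ gives (c). $\square$

**Proof of Theorem 3.** Put $x^*=\psi(q)=q+m(q)$, so that $h(x^*)=q$, and take $\xi_n=(Y_n-x^*)/D\in[-1,1]$. Since $\hat q_n\ge\underline q$, we have $p(\hat q_n)\ge\delta$. By (A.1),

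$$D\,\mathbb E_q[Z_n\xi_n\mid\mathcal G_{n-1}]=p(\hat q_n)\big(m(\hat q_n)-m(q)\big).$$

If $S_{n-1}>0$, then $\bar X_{n-1}>x^*$. Hence $\hat q_n\ge q$, and the right side is nonpositive. If $S_{n-1}<0$, the inequalities are reversed. Thus Lemma 1 applies, with $e_n=|\bar X_n-x^*|/D$ when $K_n\ge1$.

(a) Almost surely $\bar X_n\to x^*$. By continuity, $\hat q_{n+1}=h(\bar X_n)\to h(x^*)=q$.

(b) Under Assumption 3, $h$ is $1/\rho$-Lipschitz. With $A=\max\{D/\rho,\ \bar q-\underline q\}$, we have $|\hat q_{n+1}-q|\le Ae_n$ for all $n\ge0$, including when $K_n=0$. By (A.2) and Lemma 1,

$$\mathcal L_q(N)\le\frac{\bar fA^2}2\Big(1+\sum_{n=1}^{N-1}\frac8{\delta n}\Big)\le\frac{5\bar fA^2}{\delta}\,(1+\log N).$$

Finally, $1+\log N\le2\sqrt N$. $\square$

**Proof of Proposition 1.**

*Step 1. A mean residual lifetime with a flat point.* Choose a smooth function $w:\mathbb R\to[0,1]$ such that

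- $w=1$ on $(-\infty,-1]$ and $w=1/4$ on $[1/2,\infty)$;
- $w(0)=0$ and $w(s)=e^{-1/s^2}$ for $0<|s|\le1/4$;
- $0<w<1$ on $(-1,1)\setminus\{0\}$.

For $s<1$, define

$$r(s)=\int_s^1w(u)\,du,\qquad H(s)=\exp\Big(-\int_{-\infty}^s\frac{1-w(u)}{r(u)}\,du\Big),$$

and let $H=0$ on $[1,\infty)$. On $[1/2,1)$ we have $(1-w(s))/r(s)=3/(1-s)$, so $H(s)$ is a constant multiple of $(1-s)^3$ there. Hence $H$ is the survival function of a variable $V$ with support $[-1,1]$. Its density is continuously differentiable on $\mathbb R$ and positive on $(-1,1)$.

Since $(rH)'=-H$ and $r(s)H(s)\to0$ as $s\uparrow1$, we have $r(s)H(s)=\int_s^1H(u)\,du$. So the strictly decreasing function $r$ is the mean residual lifetime of $V$.

*Step 2. The instance.* Put $\tau=-\mathbb E[V]\in(-1,1)$ and $\Theta=V+\tau$. Assumption 2 holds by Step 1. Fix $0<\eta\le1/4$ with $3\eta<1+\tau$. Let $Q$ be uniform on $\{-\eta,0,\eta\}$ and, independently, let each $\varepsilon_n$ be uniform on $\{-\eta,\eta\}$.

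The three thresholds in Assumption 1 are $\tau+\eta$, $3\eta$, and $\tau/2+\eta$. Each is less than $\bar\theta=1+\tau$, so Assumption 1 holds. Moreover $\psi(y)=\tau+r(-y)$, and therefore

$$|\psi(y)-\psi(0)|\le e^{-1/y^2}\qquad\text{for }0<|y|\le\eta .\tag{A.3}$$

*Step 3. The loss.* Condition on $Q=0$, and let $1\le n<N$. Customer $n$ buys with probability at least $\delta$, and her decision does not depend on $\varepsilon_n$. If she buys, the two equally likely values of $\varepsilon_n$ produce averages that differ by $2\eta/K_n\ge2\eta/n$. Thus, with probability at least $\delta/2$, we have $K_n\ge1$ and $|\bar X_n-\psi(0)|\ge\eta/n$.

On this event, either $|\hat q_{n+1}|=\eta$ or $\psi(\hat q_{n+1})=\bar X_n$. In the second case, (A.3) gives $\hat q_{n+1}^{\,2}\ge1/\log(n/\eta)$. In both cases $\hat q_{n+1}^{\,2}\ge c_1/\log N$, where $c_1>0$ depends only on $\eta$.

The density $f$ is at least some $f_0>0$ on $[\tau-\eta,\tau+\eta]$, so $\ell_0(y)\ge f_0y^2/2$ for $|y|\le\eta$. By (A.2), for $N\ge2$,

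$$\mathcal L_0(N)\ge(N-1)\,\frac\delta2\cdot\frac{f_0c_1}{2\log N}\ge\frac{\delta f_0c_1}8\cdot\frac N{\log N}.\qquad\square$$
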